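# The Price of the Last Missing Attributes: Sharp Precision Limits for Bounded and Discrete Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Under limited attribute observation, a linear predictor is trained while reading only $k$ of the $d$ attributes of each example. For the absolute and hinge losses, some excess risk remains however many examples are available. Bullins, Hazan and Koren proved that this *precision limit* exists, but left a polynomial gap between its upper and lower bounds even when one attribute is missing. We determine the limit for $\ell_1$-bounded predictors and attributes with $q$ evenly spaced values in $[-1,1]$. For all $d\ge4$, $1\le k<d$ and $2\le q\le\infty$, it equals, up to absolute constants,

$$\frac1d\left(\frac1{\log\frac d{d-k}}+\frac1{q-1}\right)\left(1-\frac kd\right)^{\frac1{2(q-1)}}.$$

One missing attribute therefore costs $d^{-3/2}$ for binary features, $d^{-5/4}$ for ternary features, and $1/(d\log d)$ for bounded real features. We also give upper and lower bounds on the number of examples needed to approach the limit.

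## 1 Introduction

Attributes can be expensive to measure, so a learner may have to choose which ones to read from each training example [1, 7]. For the squared loss, additional examples compensate for this restriction: two attributes give an unbiased gradient estimate [7, 10]. For the absolute and hinge losses they do not. Bullins, Hazan and Koren [5], working with Euclidean norm constraints, showed that an excess risk of order $d^{-3/2}$ is unavoidable even when $k=d-1$. The guarantee of their general algorithm is polynomially larger.

A standard response to a nonsmooth loss is to replace it by a polynomial. A polynomial of degree $k$ in the prediction can be estimated without bias from $k$ attributes, which gives precision $O(1/k)$. However, the learner is limited in how many attributes it reads, and may apply any function to them. We show that this distinction matters when few attributes are missing.

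We construct a surrogate loss one frequency at a time. Omitting random attributes acts like noise whose characteristic function is that of the example's own attributes. This noise can be removed except near the zeros of that function, and the number of attribute values limits the multiplicity of those zeros. For one missing attribute, the resulting rates are as follows.

| Attribute values | Precision limit for $k=d-1$ |
|---|---|
| $\{-1,1\}$ | $\Theta(d^{-3/2})$ |
| $\{-1,0,1\}$ | $\Theta(d^{-5/4})$ |
| $q\le\log d$ evenly spaced values | $\Theta(q^{-1}d^{-1-1/(2q-2)})$ |
| $q\ge\log d$ such values, or all of $[-1,1]$ | $\Theta(1/(d\log d))$ |

The paper makes four contributions:

1. We construct a surrogate loss that can be estimated without bias and improves on polynomial approximation (Sections 3.1–3.3).
2. We determine the precision limit simultaneously in $d$, $k$ and $q$ (Theorem 1, Section 3.4).
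3. We construct matching hard distributions. They also raise the Euclidean lower bound of [5] for the absolute loss from $d^{-3/2}$ to $1/(d\log d)$ (Section 3.5).
4. We bound the number of examples needed for precision below $1/d$ (Theorem 2, Section 3.6).

## 2 Background

Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. For a vector $\omega$ and an index set $A$, we write $\omega^A=\prod_{i\in A}\omega_i$.

### 2.1 Limited Attribute Observation

Put $r=q-1$ and $\mathcal A_q=\{-1+2a/r:a=0,\dots,r\}$. For $q=\infty$, put $\mathcal A_q=[-1,1]$ and $1/r=0$.

The learner receives $n$ independent examples $(x,y)$ with $x\in\mathcal A_q^d$, one at a time, from an unknown distribution. It sees $y$ and adaptively reads at most $k$ coordinates of $x$. It then outputs $\hat w$ with $\|\hat w\|_1\le1$. Its *excess risk* is

$$\mathbb E\,\ell(\hat w\cdot x,y)-\min_{\|w\|_1\le1}\mathbb E\,\ell(w\cdot x,y).$$

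The *absolute loss* is $|u-y|$ with $y\in[-1,1]$. The *hinge loss* is $(\frac14-yu)_+$ with $y=\pm1$. Up to a factor of four, the latter is the usual hinge loss on the ball $\|w\|_1\le4$.

### 2.2 Problem Statement

Let $\varepsilon_n$ be the infimum over learners of the worst-case expected excess risk. We seek the *precision limit* $\varepsilon_\infty=\inf_n\varepsilon_n$. Throughout, $d\ge4$ and $1\le k<d$. We write

$$m=d-k,\qquad \Lambda=\log\frac dm,\qquad f(\lambda)=\frac1d\Big(\frac1\lambda+\frac1r\Big)e^{-\lambda/(2r)}.$$

The function $f$ is decreasing, and $f(\Lambda)\ge d^{-3/2}/\log d\ge d^{-2}$.

### 2.3 Example: One Missing Attribute

The following calculation motivates the rate and is not part of the proof. We have

$$|u|=\frac2\pi\int_0^\infty\frac{1-\cos tu}{t^2}\,dt, \tag{1}$$

so it is enough to estimate $e^{itw\cdot x}$. If we omit a uniformly random attribute, we obtain on average

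$$\frac1d\sum_je^{it(w\cdot x-w_jx_j)}=e^{itw\cdot x}\,\overline{\Phi(t)},\qquad \Phi(t)=\frac1d\sum_je^{itw_jx_j}.$$

We would like to divide by $\overline{\Phi(t)}$. This turns out to be possible, in effect, once $|\Phi(t)|$ exceeds about $d^{-1/2}$.

With all weights equal to $1/d$, the function $\Phi$ is, up to a phase, a polynomial of degree at most $r$ in $e^{2it/(rd)}$. It can have a zero of order $r$ at a frequency of order $rd$. The frequencies near this zero that cannot be recovered form an interval of relative length $d^{-1/(2r)}$. Their weight in (1) is about $d^{-1/(2r)}/(rd)$.

## 3 Learning at the Precision Limit

We first list what a surrogate loss must satisfy, and then construct one from two components. The main theorem, the hard distributions and the sample bounds follow. All proofs are in the appendices.

### 3.1 Requirements on a Surrogate Loss

Let $\mathcal J$ be a family of $m$-element sets of coordinates. For every $w$, we want a surrogate $\tilde\ell_w=a+\sum_{J\in\mathcal J}\psi_{w,J}$, with $a$ a constant independent of $w$, such that:

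1. $\psi_{w,J}(x,y)$ does not depend on the attributes in $J$.
2. $|\psi_{w,J}|\le B$.
3. $\big|\tilde\ell_w(x,y)-|w\cdot x-y|\big|\le\epsilon$ for all $x\in\mathcal A_q^d$ and $y\in[-1,1]$.

**Algorithm 1.** For each example, draw $J$ uniformly from $\mathcal J$ and read the attributes outside $J$. Return a minimizer of the empirical mean of $\psi_{w,J}(x,y)$ over a fixed $d^{-2}$-net of the $\ell_1$ ball.

**Proposition 1.** *Under Requirements 1–3, every loss that is convex and 1-Lipschitz in the prediction satisfies*

$$\varepsilon_n\le2\epsilon+d^{-2}+CB|\mathcal J|\sqrt{d\log d/n}.$$

### 3.2 Components of the Surrogate

#### 3.2.1 The filter

If $\omega_i=e^{itw_ix_i}$, multiplying $e^{itw\cdot x}$ by $\bar\omega^J$ removes its dependence on the attributes in $J$. We therefore want a multiplier close to one in which every term contains such a factor.

**Proposition 2.** *There is an absolute constant $C_0\ge64$ with the following property. For all integers $D,m\ge1$, there is a function $K:\{\omega\in\mathbb C^D:|\omega_i|\le1\}\to[0,2]$ such that*

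$$1-K(\omega)=\sum_{|J|=m}\bar\omega^Jg_J(\omega),$$

*where $g_J$ does not depend on the coordinates in $J$ and $|g_J|\le2(eD/m)^{2m}$. Moreover, with $\Phi=D^{-1}\sum_i\omega_i$,*

$$K(\omega)\le8e^{-D|\Phi|^2/64}\qquad\text{whenever }|\Phi|^2\ge C_0m/D.$$

#### 3.2.2 The exceptional frequencies

The multiplier $1-K$ can be far from one only when $\Phi$ is small. The second component bounds how often this happens. Its second part allows weights that are only approximately equal, which lets us treat arbitrary predictors.

**Proposition 3.** *Let $I$ be a nonempty set of coordinates, let $x\in\mathcal A_q^d$, and put $\Phi(t)=|I|^{-1}\sum_{i\in I}e^{itw_ix_i}$. For $s>0$, let $E=\{t\in[0,T]:|\Phi(t)|\le s\}$, with Lebesgue measure $|E|$.*

*(a) If $|w_i|\le2/d$ on $I$ and $T=jd/12$ for an integer $j\ge1$, then $|E|\le CTs^{1/j}$.*

*(b) If $q<\infty$ and the weights on $I$ are nonnegative and lie in an interval of length $1000^{-r}/T$, then $|E|\le CTs^{1/r}$.*

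### 3.3 The Surrogate Loss

Fix a sufficiently large absolute constant $\lambda_0\ge1$ and a parameter $\lambda\in[\lambda_0,\Lambda]$. Split the coordinates into $\lfloor d/(me^\lambda)\rfloor$ groups whose sizes differ by at most one. The sizes lie between $me^\lambda/2$ and $3me^\lambda$. Let $\mathcal J$ consist of the $m$-element sets contained in a single group. This family does not depend on $w$.

Now fix $w$. Since $\mathcal A_q$ is symmetric, we may absorb signs into $x$ and assume $w\ge0$. Call a coordinate *light* if $w_i\le2/d$. At least half of all coordinates are light, so the light coordinates of some group form a set $I_0$ with $|I_0|\ge me^\lambda/4$.

For $j=1,2,4,\dots$, put $T_j=jd/12$. Band 1 is $[d^{-2},T_1]$, and band $j\ge2$ is $(T_j/2,T_j]$. Each band uses its own coordinates:

- If $j\le r$, take $I_j=I_0$.
- If $j>r$, cover $[0,2/d]$ by at most $1000^rj$ intervals of length $1000^{-r}/T_j$. Choose one that contains the most weights from $I_0$, and let $I_j\subseteq I_0$ be the corresponding coordinates.

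For $t$ in band $j$, let $K_t(x)$ be the filter of Proposition 2 evaluated at $(e^{itw_ix_i})_{i\in I_j}$. The surrogate loss is

$$\tilde\ell_w(x,y)=\frac2\pi\int_{d^{-2}}^\infty\frac{1-(1-K_t(x))\cos\big(t(w\cdot x-y)\big)}{t^2}\,dt. \tag{2}$$

**Proposition 4.** *If $\lambda_0\le\lambda\le\Lambda$ and $\lambda m\ge\log d$, then (2) satisfies Requirements 1–3 with $\epsilon\le Cf(\lambda)$ and $B|\mathcal J|\le d^3e^{C\lambda m}$.*

### 3.4 The Precision Limit

**Theorem 1.** *For the absolute and hinge losses, and all $d\ge4$, $1\le k<d$ and $2\le q\le\infty$,*

$$c\,f(\Lambda)\le\varepsilon_\infty\le C\,f(\Lambda).$$

*The upper bound holds for every loss that is convex and 1-Lipschitz in the prediction.*

The theorem has three regimes:

- When a constant fraction of the attributes is missing, the limit is $\Theta(1/k)$ for every $q$.
- When $1\le\Lambda\le q-1$, it is $\Theta(1/(d\Lambda))$.
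- When $\Lambda\ge q-1$, it is $\Theta\big((m/d)^{1/(2q-2)}/(qd)\big)$.

Thus the guarantee of polynomial approximation is suboptimal whenever $m=o(d)$. In the worst case, about $\log(d/m)$ attribute values are already as hard as a continuum.

The upper bound also holds if the predictors are restricted to any subset of the $\ell_1$ ball, by taking a net of that subset. In particular, it covers the Euclidean normalization $x\in d^{-1/2}\mathcal A_q^d$, $\|w\|_2\le1$.

### 3.5 Hard Distributions

For the lower bound, we need two distributions that agree once some coordinates are deleted, but whose coordinate sums differ substantially at a single value. We represent each attribute as a sum of bits and specify the difference of the distributions by its Boolean Fourier coefficients.

**Proposition 5.** *Let $R,D\ge1$ and $1\le M\le D$ be integers. Put $N=RD$ and let $0<\rho\le\frac1{16}(M/D)^{1/R}$. There are exchangeable distributions $P,Q$ on $\{0,\dots,R\}^D$ such that:*

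1. *For some integer $a_*\le N/2$, their probabilities of the event $\sum_ia_i=a_*$ differ by at least $c\sqrt\rho$.*
2. *After any $j\ge1$ coordinates are deleted, their total variation distance is at most $CN^{1/4}\rho^{Rj/2}$. It is zero if $j\ge M$.*

A difference at one atom changes the slope of the risk between two consecutive kinks. Adding examples common to both distributions then separates their minimizers.

**Proposition 6.** *Let $\max(3,k)\le D<d$, $1\le R\le r$ and $N=RD$. Let $P,Q$ be exchangeable distributions on $\{0,\dots,R\}^D$. Suppose that their probabilities of $\sum_ia_i=a_*$ differ by $\Delta>0$ for some $a_*\le N/2$, and that their marginals on $k-1$ coordinates are within total variation distance $\delta\le1/n$. Then, for the absolute and hinge losses,*

$$\varepsilon_n\ge c(1-n\delta)\Delta/N.$$

These instances can be rescaled to satisfy $\|x\|_2\le1$ with comparators $\|w\|_2\le1$ (Appendix D.3). This gives a lower bound of $c/(d\log d)$ for $k=d-1$ in the Euclidean setting of [5]. We do not claim that it is tight when only the Euclidean norm of $x$ is constrained.

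### 3.6 The Number of Examples

The parameter $\lambda$ trades precision for sample size.

**Theorem 2.** *Let $\lambda_0\le\lambda\le\Lambda$.*

*(a) If $n\ge(de^{\lambda m})^C$, then $\varepsilon_n\le Cf(\lambda)$ for every convex 1-Lipschitz loss.*

*(b) If $n\le c\,d^{-1/2}e^{\lambda m/2}$, then $\varepsilon_n\ge cf(\lambda)$ for the absolute and hinge losses.*

With a constant number of missing attributes, polynomially many examples therefore attain the precision limit up to a constant factor. For real attributes, Theorems 1 and 2 with $\lambda$ of order $\min\{\Lambda,(\log n)/m\}$ give the minimax rate

$$\varepsilon_n=\Theta\left(\frac1{d\,\min\{\Lambda,(\log n)/m\}}\right)$$

whenever $\Lambda\ge\lambda_0$ and $\log n\ge C(m+\log d)$.

## 4 Related Work

Ben-David and Dichterman [1] introduced learning with a restricted focus of attention. Linear prediction in this model was developed in [7, 10, 11]. Hazan and Koren [10] also treat nonsmooth losses by analytic approximation, but constrain only the expected number of attributes read. The closest work is [5], which established precision limits under a hard budget and left their order open.

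The rate $1/k$ in the first regime of Theorem 1 is the one suggested by polynomial approximation and moment matching, as used for nonsmooth functionals [6] and populations of parameters [14]. Our main contribution concerns the other two regimes. Pairs of distributions with equal low-order marginals are studied as bounded indistinguishability in [2].

Our components have classical relatives. Zeros of a characteristic function are a familiar obstacle in deconvolution [9]. The filter is built from a density supported where a sum is small, yet with unchanged low-order moments. Boolean distributions of this kind were constructed in [3]; we need a complex version with bounded density. Proposition 3 is a Remez-type inequality. For exactly equal weights, its part (b) is a case of the Turán–Nazarov inequality [12]. We prove the versions that we use.

## 5 Conclusion

We determined the precision limit of $\ell_1$-bounded linear prediction under the absolute and hinge losses, for every attribute budget and every number of evenly spaced attribute values. When few attributes are missing, the exponent is governed by the largest possible multiplicity of a zero of the attributes' characteristic function.

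Our learner searches an exponentially large net, and we leave open whether the same precision is attainable in polynomial time for constant $m$. Other open questions are the limit for unevenly spaced alphabets and the exact constant in the exponent of Theorem 2.

## A The Filter

We use two classical inequalities.

- **Bonami's inequality** [13]. A real polynomial $p$ of degree at most $s$ in independent uniform signs satisfies $\mathbb Ep^4\le9^s(\mathbb Ep^2)^2$.
- **V. Markov's inequality** [4]. A polynomial $h$ of degree at most $D$ satisfies $\|h^{(m)}\|_\infty\le D^{2m}\|h\|_\infty/(2m-1)!!$ on $[-1,1]$.

**Proof of Proposition 2.** If $D<C_0m$, take $K=1$. Otherwise put $\beta=\sqrt{C_0m/D}$.

*Step 1: a localized density.* Let $u_1,\dots,u_D$ be independent and uniform on the four points $(\pm1\pm i)/\sqrt2$, and put $U=D^{-1}\sum_iu_i$. The functions $1,u_i,\bar u_i$ are orthonormal. Under any product distribution on these points, Hoeffding's inequality for the real and imaginary parts gives

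$$\Pr(|U-\mathbb EU|\ge a)\le4e^{-Da^2/4}. \tag{3}$$

For $0\le j<m$, let $e_j$ be the sum of $\bar u^Au^B$ over disjoint $A,B$ with $|A|=|B|=j$, normalized in $L^2$. These functions are real, symmetric and orthonormal, and $e_0=1$. They have degree at most $2m$ in the underlying signs. Let $V$ be their real span and $\Pi$ the orthogonal projection onto $V$.

Let $\mathcal T$ be the event that $|U|\le\beta/4$ and $|e_j|\le100^m$ for all $j<m$. By (3) and Bonami's inequality, for $C_0$ large enough,

$$\delta:=\Pr(\mathcal T^c)\le4e^{-C_0m/64}+m\,81^m100^{-4m}\le2m\,81^m100^{-4m}.$$

For $p\in V$, Cauchy–Schwarz gives

$$\mathbb E[p^21_{\mathcal T^c}]\le9^m\sqrt\delta\,\mathbb Ep^2\le\tfrac12\mathbb Ep^2.$$

Hence the operator $p\mapsto\Pi(1_{\mathcal T}p)$ on $V$ has an inverse of norm at most 2. Choose $p\in V$ with $\Pi(1_{\mathcal T}p)=\Pi1_{\mathcal T^c}$. Then $\|p\|_2\le2\sqrt\delta$, and on $\mathcal T$,

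$$|p|\le2\sqrt\delta\,\sqrt m\,100^m\le2\sqrt2\,m\,(9/100)^m\le1.$$

Thus $K_0=1_{\mathcal T}(1+p)$ takes values in $[0,2]$ and satisfies $\Pi K_0=1$. In particular, $\mathbb EK_0=1$. Since $K_0$ is symmetric, $\mathbb E[K_0\bar u^Au^B]=0$ for disjoint $A,B$ with $1\le|A|=|B|<m$.

*Step 2: the filter.* For $\theta$ uniform on $[0,2\pi]$, define

$$K(\omega)=\mathbb E_\theta\mathbb E_u\Big[K_0(u)\prod_i\big(1+\operatorname{Re}(e^{i\theta}\omega_i\bar u_i)\big)\Big].$$

For each $\theta$, the product is the density of a product distribution with $\mathbb EU=e^{i\theta}\Phi/2$. Therefore $0\le K\le2$. If $|\Phi|\ge\beta$, then $\mathcal T$ implies $|U-\mathbb EU|\ge|\Phi|/4$, and (3) gives the claimed decay.

Expand the product. Averaging over $\theta$ removes the terms with $|A|\ne|B|$, and Step 1 removes those with $1\le|A|=|B|<m$. Hence

$$1-K(\omega)=\sum_{A\cap B=\emptyset,\ |A|=|B|\ge m}\kappa_{A,B}\,\omega^A\bar\omega^B$$

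for some coefficients $\kappa_{A,B}$. The required decomposition holds with

$$g_J=\sum_{A,\ B\supseteq J}\binom{|B|}m^{-1}\kappa_{A,B}\,\omega^A\bar\omega^{B\setminus J}.$$

*Step 3: the size of $g_J$.* Put

$$h(z)=\sum_{A,\ B\supseteq J}z^{2|B|-m}\kappa_{A,B}\,\omega^A\bar\omega^{B\setminus J}.$$

For $z\in[-1,1]$, this is a Fourier coefficient of $1-K(\omega_J,z\omega_{J^c})$ as $\omega_J$ ranges over the torus. So $|h|\le1$ on $[-1,1]$. The polynomial $h$ has degree at most $D$ and vanishes to order at least $m$ at zero. By Markov's inequality and Taylor's theorem,

$$|h(z)|\le|z|^mD^{2m}/(m!)^2\le|z|^m(eD/m)^{2m}.$$

The beta integral $\binom jm^{-1}=m\int_0^1v^{j-m}(1-v)^{m-1}dv$ gives

$$g_J=m\int_0^1(1-v)^{m-1}v^{-m/2}h(\sqrt v)\,dv,$$

and the bound on $g_J$ follows. ∎

## B The Exceptional Frequencies

We use two observations. First, a compact set $E\subset\mathbb R$ of measure $\mu>0$ contains points $t_0<\dots<t_j$ with consecutive gaps at least $\mu/j$. Indeed, $t\mapsto|E\cap(-\infty,t]|$ is 1-Lipschitz and maps $E$ onto $[0,\mu]$.

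Second, suppose that complex nodes $z_0,\dots,z_j$ satisfy $|z_l-z_{l'}|\ge|l-l'|\gamma/j$ and $|z_l-z|\le H$. If a polynomial $p$ of degree at most $j$ is bounded by $s$ at the nodes, Lagrange's formula gives

$$|p(z)|\le s\Big(\frac{Hj}\gamma\Big)^j\sum_{l=0}^j\frac1{l!(j-l)!}\le s\Big(\frac{2eH}\gamma\Big)^j. \tag{4}$$

**Proof of Proposition 3(a).** Assume $\mu=|E|>0$. Let $p$ interpolate $\Phi$ at $j+1$ points of $E$ chosen as above. Since $|\Phi^{(j+1)}|\le(2/d)^{j+1}$, the interpolation remainder satisfies

$$|1-p(0)|\le\frac{(2T/d)^{j+1}}{(j+1)!}\le(e/6)^{j+1}\le\frac12.$$

By (4), $\frac12\le s(2eT/\mu)^j$, which is the claim. ∎

**Proof of Proposition 3(b).** Put $\delta=1000^{-r}/T$ and choose $W>0$ with $|w_i-W|\le\delta$ on $I$. Write $x_i=-1+2a_i/r$, and set

$$\nu=2W/r,\qquad L=\tfrac18\min(T,1/\nu),\qquad\kappa=\nu L\le\tfrac18.$$

Cover $[0,T]$ by at most $2T/L$ closed subintervals of length at most $L$. Fix one with left endpoint $t_*$, in which $E$ has measure $\mu>0$. It suffices to prove $\mu\le CLs^{1/r}$.

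Put $z_*=e^{i\nu t_*}$. On the disc $|z-z_*|\le2\kappa$, define $t(z)=t_*+\log(z/z_*)/(i\nu)$. There $|t(z)-t_*|\le3L$, so $|t(z)|\le2T$. We can write

$$e^{it(z)W}\Phi(t(z))=P(z)+G(z),\qquad P(z)=\frac1{|I|}\sum_iz^{a_i},$$

where $P$ has degree at most $r$, $P(1)=1$, and $G$ is analytic with

$$|G(z)|=\Big|\frac1{|I|}\sum_iz^{a_i}\big(e^{it(z)(w_i-W)x_i}-1\big)\Big|\le\eta:=4(5/4)^r1000^{-r}.$$

Choose $t_0,\dots,t_r\in E$ in the subinterval with gaps at least $\mu/r$, and put $z_l=e^{i\nu t_l}$. Then

$$|z_l-z_*|\le\kappa,\qquad|z_l-z_{l'}|\ge\tfrac\nu2|t_l-t_{l'}|,\qquad|1-z_l|\le\min(2,\nu T)+\kappa\le17\kappa.$$

By Cauchy's formula on the boundary of the disc, a divided difference of $G$ of order $j$ at these nodes is at most $2\eta\kappa^{-j}$ in modulus. Newton's formula therefore bounds the interpolating polynomial of $G$ at the point 1 by $2\eta\sum_{j\le r}17^j\le\frac12$.

Interpolation reproduces $P$. Hence the interpolating polynomial of $P+G$ has modulus at least $\frac12$ at 1, and at most $s$ at the nodes. By (4), $\frac12\le s(68eL/\mu)^r$. ∎

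## C The Upper Bounds

**Proof of Proposition 1.** We first reduce to the absolute loss. For each $y$, let $\mu_y$ be the probability measure on $[-1,1]$ whose distribution function on $[-1,1)$ is $(1+\ell'_+(\cdot,y))/2$, where $\ell'_+$ is the right derivative. Comparing derivatives shows that $\ell(u,y)-\int|u-v|\,\mu_y(dv)$ is constant for $u\in[-1,1]$. Replacing each label by a draw from $\mu_y$ thus gives an absolute-loss problem with the same excess risks.

The quantity $|\mathcal J|\psi_{w,J}(x,y)$ is computable from the attributes read and is bounded by $B|\mathcal J|$. Its mean is $\mathbb E\tilde\ell_w-a$. There is a net with at most $(3d^2)^d$ points, and by Hoeffding's inequality the expected maximal deviation over it is at most $CB|\mathcal J|\sqrt{d\log d/n}$. The surrogate adds at most $2\epsilon$ to the excess risk, and the net at most $d^{-2}$. ∎

**Proof of Proposition 4.** Substitute the decomposition of Proposition 2 into (2). Take $a=2d^2/\pi$ and

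$$\psi_{w,J}=-\frac2\pi\sum_{j:\,J\subseteq I_j}\int_{\text{band }j}\operatorname{Re}\Big[e^{it(\sum_{i\notin J}w_ix_i-y)}g_J\Big]\frac{dt}{t^2}.$$

Requirement 1 holds. We have $|\psi_{w,J}|\le2d^2(3e^{\lambda+1})^{2m}$ and $|\mathcal J|\le d(3e^{\lambda+1})^m$, which gives the bound on $B|\mathcal J|$. By (1) and $|w\cdot x-y|\le2$, the approximation error is at most

$$2d^{-2}+\int_{d^{-2}}^\infty K_t(x)\,t^{-2}\,dt.$$

On band 1, $|tw_ix_i|\le1/6$ for $i\in I_1$, so $|\Phi(t)|\ge1/2$. Choose $\lambda_0$ so that $e^\lambda\ge\max(16C_0,4096\lambda)$ for all $\lambda\ge\lambda_0$. Since $\lambda m\ge\log d$, Proposition 2 gives $K_t\le8e^{-me^\lambda/1024}\le8d^{-4}$. This band contributes at most $8d^{-2}$.

On band $j\ge2$, put $\beta_j^2=C_0m/|I_j|$. Proposition 2, together with $K\le2\le8/e$, implies

$$K_t\le8e^{-|\Phi(t)|^2/\beta_j^2}=8\int_0^\infty e^{-v}\,1\{|\Phi(t)|\le\beta_j\sqrt v\}\,dv.$$

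By Proposition 3, the band contributes at most $C\beta_j^{1/\min(j,r)}/(jd)$.

For $j\le r$, we have $\beta_j^2\le4C_0e^{-\lambda}$, so the contribution is at most $Ce^{-\lambda/(2j)}/(jd)$. When $2j\le r$, we use

$$\frac{e^{-\lambda/(2j)}}j\le2\int_{1/(2j)}^{1/j}e^{-\lambda v/2}\,dv.$$

These intervals have disjoint interiors and lie in $[1/r,\infty)$. Their bands therefore contribute at most $Ce^{-\lambda/(2r)}/(\lambda d)$ in total. At most one band has $r/2<j\le r$, and it contributes at most $Ce^{-\lambda/(2r)}/(rd)$.

For $j>r$, we have $\beta_j^2\le4C_0\,1000^rj\,e^{-\lambda}$ and $j^{1/(2r)}\le2\sqrt{j/r}$. The contribution is at most $Ce^{-\lambda/(2r)}/(d\sqrt{jr})$. Summing over powers of two gives $Ce^{-\lambda/(2r)}/(rd)$.

Since $d^{-2}\le f(\lambda)$, the total error is at most $Cf(\lambda)$. ∎

**Proof of Theorem 2(a).** If $\lambda m\ge\log d$, combine Propositions 1 and 4. Otherwise use $\lambda'=(\log d)/m$ in place of $\lambda$. This is permitted: $m\le d/e$ implies $m\log(d/m)\ge\log d$, so $\lambda'\le\Lambda$. The required sample size is then polynomial in $d$, and $f(\lambda')\le f(\lambda)$. ∎

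**Proof of the upper bound in Theorem 1.** If $\Lambda\ge\lambda_0$, apply Theorem 2(a) with $\lambda=\Lambda$.

Otherwise $\Lambda\le k/m\le e^{\lambda_0}k/d$, so $f(\Lambda)\ge c/k$. By Jackson's theorem [8], some polynomial $p$ of degree at most $k$ approximates $|u|$ within $C/k$ on $[-2,2]$. Every monomial of $p(w\cdot x-y)$ involves at most $k$ attributes. Requirements 1–3 thus hold with $\epsilon=C/k$, some finite $B$, and $\mathcal J$ the family of all $m$-element sets. Let $n\to\infty$ in Proposition 1. ∎

## D The Lower Bounds

### D.1 The Two Distributions

**Proof of Proposition 5.** Let $z$ be uniform on $\{-1,1\}^N$, with its coordinates split into $D$ blocks of size $R$. Put $S=\sum_bz_b$ and $L=\max(1,\rho N)$. For $Y\subseteq[N]$, let $\varphi(Y)$ be the number of blocks contained in $Y$.

Define $c_0=1$, $c_1=0$ and

$$l\,c_{l-1}+(N-l)\,c_{l+1}=0\qquad(1\le l<N). \tag{5}$$

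Set

$$F(Y)=\Big(1-\frac{|Y|}L\Big)_+\Big(1-\frac{\varphi(Y)}M\Big)_+,\qquad g(z)=\sum_Yc_{|Y|}F(Y)\,z^Y.$$

The function $g$ is even, and $\mathbb Eg=1$.

*Step 1: two moment bounds.* We claim that

$$\mathbb Eg^2\le C\sqrt L,\qquad\mathbb E(Sg)^2\le CN/\sqrt L. \tag{6}$$

If $L=1$, then $g=1$ and the claim is immediate. Assume $L=\rho N>1$, so that $L\le N/16$.

Put $v_l=\binom Nlc_l^2$, which vanishes for odd $l$. By (5), for odd $l$,

$$\frac{v_{l+1}}{v_{l-1}}=\frac l{l+1}\cdot\frac{N-l+1}{N-l}.$$

Since $\prod_{i\le j}\frac{2i-1}{2i}\le(2j+1)^{-1/2}$, we obtain $v_l\le2/\sqrt{l+1}$ for $l\le N/2$. Parseval's identity gives the first bound in (6).

The coefficient of $z^Y$ in $Sg$ vanishes unless $l=|Y|$ is odd and $l\le2L$. In that case, by (5), it equals

$$\sum_bc_{|Y\triangle\{b\}|}\big(F(Y\triangle\{b\})-F(Y)\big).$$

Put $p=l/N$ and $\zeta=l/(2L)\le1$. Let $\varphi'(Y)$ be the number of blocks with exactly one coordinate outside $Y$. Exactly $R\varphi(Y)$ deletions and $\varphi'(Y)$ insertions change $\varphi$. Also, $|c_{l+1}|\le2p|c_{l-1}|$. The coefficient is therefore at most

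$$|c_{l-1}|\Big(4\zeta+\frac{R\varphi(Y)+2p\varphi'(Y)}M\Big) \tag{7}$$

in absolute value.

A uniformly random set $Y$ of size $l$ contains any given $j$ coordinates with probability at most $p^j$. Put $\mu=Dp^R$. Since $p=2\rho\zeta$, we have $\mu\le M8^{-R}\zeta$, and so $R^2\mu\le M\zeta$. It follows that

$$\mathbb E_Y(R\varphi)^2\le R^2(\mu+\mu^2)\le2M^2\zeta,\qquad\mathbb E_Y(p\varphi')^2\le pR\mu+R^2\mu^2\le2M^2\zeta.$$

The bracket in (7) thus has mean square at most $C\zeta$. Level $l$ contributes at most

$$C\zeta\binom Nlc_{l-1}^2\le C\zeta\frac Nlv_{l-1}\le\frac{CN}{L\sqrt l}$$

to $\mathbb E(Sg)^2$. Summing over $l\le2L$ proves (6).

*Step 2: localization.* Put $h=\sqrt{N/L}$, so that $1\le h\le\rho^{-1/2}$. By (6), $\mathbb E[(1+S^2/h^2)g^2]\le C\sqrt L$. Every value of $S$ has probability at most $N^{-1/2}$, and $h\sqrt L=\sqrt N$. Cauchy–Schwarz now gives, for $A\ge1$,

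$$\mathbb E|g|\le C,\qquad\mathbb E\big[|g|\,1\{|S|>Ah\}\big]\le C/\sqrt A.$$

Choose an absolute constant $A$ that makes the second bound at most $1/2$. Since $\mathbb Eg=1$, some integer $s$ with $|s|\le Ah$ satisfies

$$\mathbb E[g\,1\{S=s\}]\ge c/h\ge c\sqrt\rho. \tag{8}$$

As $g$ is even, we may take $s\ge0$.

*Step 3: the distributions.* Let $a_i$ count the entries equal to $-1$ in block $i$. Let $\sigma$ be the image under $z\mapsto(a_i)_i$ of the signed measure with density $z^{[N]}g(z)$. It is exchangeable. Its total mass is zero because $F([N])=0$.

The parity $z^{[N]}$ is determined by $S$, so

$$\Big|\sigma\Big(\sum_ia_i=\frac{N-s'}2\Big)\Big|=\big|\mathbb E[g\,1\{S=s'\}]\big|\qquad\text{for every }s'.$$

In particular, $1=\mathbb Eg\le\|\sigma\|_1\le\mathbb E|g|\le C$. Let $P$ and $Q$ be the normalized positive and negative parts of $\sigma$. Property 1 follows from (8).

Integrating $z^{[N]}g$ over $j$ given blocks leaves only the terms in which $Y$ contains all those blocks. There are no such terms if $j\ge M$ or $L=1$. Otherwise their squared $L^2$ norm is at most

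$$\sum_{l<L}v_l\,(l/N)^{Rj}\le C\sqrt N\,\rho^{Rj}.$$

The $L^1$ norm is at most the $L^2$ norm and does not increase when passing to the $a_i$. This proves Property 2. ∎

### D.2 From an Atom to Excess Risk

**Proof of Proposition 6.** We use the hinge loss with every label equal to 1. This also covers the absolute loss with an independent label uniform on $\{\frac14,1\}$, because

$$\big(\tfrac14-u\big)_+=\tfrac12\big|u-\tfrac14\big|+\tfrac12|u-1|-\tfrac38\qquad(|u|\le1).$$

*Step 1: the examples.* Let $\eta=2\lfloor r/R\rfloor/r$, or $\eta=2/R$ if $q=\infty$. Then $1/R\le\eta\le2/R$, and $1-\eta a\in\mathcal A_q$ for $a=0,\dots,R$.

The first $D$ attributes are $x_i=1-\eta a_i$. The remaining attributes all equal a uniform sign $\tau$. Under $H_+$, draw $a$ from $P$ if $\tau=1$ and from $Q$ otherwise. Under $H_-$, exchange $P$ and $Q$.

Every distribution in this proof is exchangeable in the first $D$ attributes. By convexity, averaging the first $D$ weights cannot increase its risk. It therefore suffices to consider predictions $\alpha\tau+\theta\bar x$, where $\bar x$ is the mean of those attributes.

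*Step 2: different slopes.* Put $\xi=1+\bar x\in[0,2]$. On the line $\alpha=\theta-\frac14$, for $\theta\ge0$, the risk under $H_+$ is

$$\tfrac12\mathbb E_P\big(\tfrac12-\theta\xi\big)_++\tfrac12\theta\,\mathbb E_Q(2-\xi).$$

The risk under $H_-$ is obtained by exchanging $P$ and $Q$.

The atom $a_*\le N/2$ corresponds to some $\xi_*\in[1,2]$. The difference of the two slopes jumps by at least $\Delta/2$ in absolute value at $\theta_*=1/(2\xi_*)\in[\frac14,\frac12]$. Distinct values of $\xi$ are at least $1/N$ apart, so all other kinks are at distance at least $1/(8N)$ from $\theta_*$.

Consequently, there is an interval $I$ of length $1/(8N)$ adjacent to $\theta_*$ on which both risks are affine, with slopes differing by at least $\Delta/4$. Since $N\ge3$, we have $I\subseteq[\frac5{24},\frac{13}{24}]$. Its points correspond to feasible predictors, since $|\alpha|+|\theta|\le1$ there.

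*Step 3: common examples.* The average of the two slopes lies in $[-2,2]$. We cancel it by adding the same mass, at most 5, of one of the following components to both $H_+$ and $H_-$:

- The vector with all attributes $-1$. Its loss has slope $2$ on $I$.
- A vector with $\tau=1$, a uniformly random set of $\lfloor D/3\rfloor$ of the first $D$ attributes equal to $1$, and the rest of those attributes equal to $-1$. Here $\xi\in[\frac25,\frac23]$, so the loss has slope $-\xi$ on $I$.

Next, add mass 12 at the vector with $\tau=-1$ and $\bar x=1$, and mass 6 at its negative. With $v=\theta-\alpha$, these contribute

$$12\big(\tfrac14-v\big)_++6\big(\tfrac14+v\big)_+\ge3+6\big|v-\tfrac14\big|,$$

with equality at $v=\frac14$. The other components have total mass at most 6, so their loss is 6-Lipschitz in $\alpha$. Replacing $\alpha$ by $\theta-\frac14$ therefore never increases either total risk. The resulting point need not be feasible, as we use it only to bound the risk from below.

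Normalize both measures by their common mass, which is at most 24. Along the line, the two risks are convex. On $I$, their slopes have opposite signs and magnitude at least $c\Delta$. Given any predictor, consider on which side of the midpoint of $I$ its $\theta$ lies, and compare it with the endpoint on the other side. Its excess risk is at least $c\Delta/N$ under one of the two distributions.

*Step 4: indistinguishability.* Fix the learner's randomness and history. On the next example, it follows a decision tree of depth at most $k$. By exchangeability, the law of the answers is unchanged if each request for a new attribute among the first $D$ is answered with the next unread one in order.

A leaf that has not read $\tau$ has the same probability under both distributions. The other leaves are disjoint events determined by $\tau$ and the first $k-1$ attributes. One example thus contributes at most $\delta$ in total variation, and $n$ examples at most $n\delta$. Together with Step 3, this gives expected excess risk at least $c(1-n\delta)\Delta/N$ under one of the distributions. ∎

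### D.3 Choice of Parameters

For $\lambda\ge\frac14$ and $R=\min(r,\lceil\lambda\rceil)$, we have

$$\frac{e^{-\lambda/(2R)}}{Rd}\ge cf(\lambda). \tag{9}$$

Indeed, if $R=r$, then $1/\lambda\le4/r$. Otherwise the left side is at least $c/(\lambda d)$, while $f(\lambda)\le2/(\lambda d)$.

**Proof of the lower bound in Theorem 1.** Suppose first that $d\le2k+2$, so that $\Lambda\ge k/d\ge\frac14$. Apply Proposition 5 with

$$D=d-1,\qquad M=m,\qquad R=\min(r,\lceil\Lambda\rceil),\qquad\rho=e^{-\Lambda/R}/16.$$

Keeping $k-1$ coordinates deletes $m$ of them, so $\delta=0$. Proposition 6 and (9) give $\varepsilon_n\ge cf(\Lambda)$ for every $n$.

If $d>2k+2$, take $D=2k+1$, $M=k+2$, $R=1$ and $\rho=1/32$. Again $\delta=0$, and so $\varepsilon_n\ge c/k$. This suffices because $\Lambda\ge k/d$ implies $f(\Lambda)\le2/k$. ∎

**Proof of Theorem 2(b).** Take

$$D=d-1,\qquad M=\lceil De^{-\lambda}\rceil,\qquad R=\min(r,\lceil\lambda\rceil),\qquad\rho=e^{-\lambda/R}/16.$$

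Since $N\le d^2$, Proposition 5 with $j=m$ gives $\delta\le C\sqrt d\,e^{-\lambda m/2}$. The assumption on $n$ makes $n\delta\le\frac12$. Proposition 6 and (9) complete the proof. ∎

**Euclidean rescaling.** In the proof of Proposition 6, multiply the first $D$ attributes by $(2D)^{-1/2}$ and the others by $(2(d-D))^{-1/2}$. Then $\|x\|_2\le1$. With weights spread evenly within the two groups, the comparators have squared norm

$$2(\alpha^2+\theta^2)\le2(7^2+13^2)/24^2<1.$$

The hinge-loss argument places no constraint on the learner's output, and the reduction to the absolute loss needs only $|w\cdot x|\le1$. Taking $q=\infty$ therefore gives the lower bound $c/(d\Lambda)$ for Euclidean unit balls, as stated in Section 3.5.
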